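# Fast Coordination under Local Interaction in Every Dimension

Claude

*Autonomous unpublished manuscript*

Ellison (1993) showed that when myopic players on a circle are matched with their neighbors and rarely make mistakes, the expected wait until most of them adopt the risk dominant action is bounded independently of the population size. This paper extends the bound to every symmetric, translation invariant matching rule on a torus of any dimension. Mistakes against the risk dominant action must be rare, but they may be state dependent and may exceed mistakes in its favor by any fixed factor. If behavior is Markov and of finite range, play also converges exponentially to a unique steady state, at a rate independent of the population size. For best responses under symmetric finite range rules with sufficiently dispersed weights, the noise need not be small. Among all translation invariant rules of finite range, a half-space condition is necessary and sufficient for waiting times to stay bounded however the rare mistakes are biased.

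KEYWORDS: Local interaction, risk dominance, waiting times, state dependent mutations, ergodicity.

## 1. INTRODUCTION

A THEORY OF LONG RUN EQUILIBRIUM SELECTION is useful only if the long run arrives. Kandori, Mailath, and Rob (1993) showed that myopic best responses with rare mistakes select the risk dominant equilibrium of a 2×2 coordination game. Ellison (1993) showed that the time this takes depends on who meets whom. By his Theorem 3, if $N$ players on a circle are matched with their $2k$ nearest neighbors and the mistake probability $\varepsilon$ is small enough, the expected wait is $O(1)$ as $N\to\infty$.

On the circle, a short run of players using the risk dominant action $A$ spreads without further help. On a square lattice this contagion can fail, and Ellison examined higher dimensions only by simulation.

Later work has supplied parts of a general answer. Ellison (2000) treats four neighbor matching in two dimensions, with bounds that are asymptotic as $\varepsilon\to0$ in a fixed population. Pęski (2010) studies selection on general networks. Responding to Bergin and Lipman (1996), Lee, Szeidl, and Valentinyi (2003) show that local interaction can make selection robust to state dependent mistakes. Both of these results concern vanishing noise. Young (2011) and Montanari and Saberi (2010) obtain fast convergence on many networks, using the reversibility of logit dynamics; see also Hutchcroft, Rospuskova, and Tamuz (2026). Kreindler and Young (2014) and Arieli et al. (2020) give bounds that do not depend on the network, but they need enough noise or a large enough payoff advantage.

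I keep Ellison's simultaneous revisions, hold the noise fixed as $N$ grows, and prove three results for translation invariant matching in any dimension.

Theorem 1 bounds the wait uniformly in $N$ for every matching rule satisfying a condition that I call balance. When $A$ is risk dominant, all symmetric rules are balanced. Mistakes away from $A$ must have probability below a threshold, but the threshold does not depend on how rare mistakes toward $A$ are. The game may have many actions and need not have a potential. For Markov behavior of finite range, the theorem also gives an exponential rate of convergence that is uniform in $N$, and ergodicity of the infinite population.

Theorem 2 removes the small noise hypothesis for best responses under symmetric finite range rules with dispersed weights. In Ellison's own model, once $k$ is large enough given the payoffs, it covers every $\varepsilon\in(0,1/2)$.

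Theorem 3 is a converse. If a finite range rule is not balanced, sufficiently biased mistakes make the wait grow faster than every power of $N$.

The closest mathematical antecedents are in the theory of particle systems. Toom (1980) characterized the monotone automata in which a consensus survives small noise. Durrett and Gray (see Durrett (1986)) and Chen (1992, 1994) asked whether arbitrarily rare spontaneous births destabilize the empty state of certain nearest neighbor processes in continuous time. They found that this happens for a symmetric planar rule and fails for an oriented one, which foreshadows Theorems 1 and 3. Hartarsky and Toninelli (2024) prove exponential convergence for a general class of constrained dynamics, but their admissible noise level depends on the density of the initial seeds. Here the noise must itself create the seeds, so that dependence has to be removed.

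Section 2 sets out the model and Section 3 explains how $A$ spreads. Section 4 gives the convergence theorems, and Section 5 the converse. The longer arguments are in the Appendix.

## 2. THE MODEL

### 2.1. *Coordination with Mistakes*

There are $N=n^d$ players, one at each site of the torus $(\mathbb Z/n\mathbb Z)^d$. The value $n=\infty$ stands for $\mathbb Z^d$. I write $|x|$ for the maximum norm and $\#$ for cardinality.

In period $t$ player $i$ chooses $a_{it}$ from a finite set containing $A$. A *matching rule* is a probability distribution $\pi$ on $\mathbb Z^d\setminus\{0\}$, and player $i$ gives weight $\pi(x)$ to player $i+x$. Let

$$q_{it}=\sum_x\pi(x)\,1\{a_{i+x,t-1}=A\}.$$

Fix a threshold $q^*\in(0,1)$ and numbers $\varepsilon,\eta>0$. Given the history, players choose independently, and

$$\text{Prob}(a_{it}=A\mid\text{history})\ \ge\ \begin{cases}1-\varepsilon&\text{if }q_{it}\ge q^*,\\ \eta&\text{always.}\end{cases}\tag{1}$$

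Behavior is *$R$-local* if the distribution of $a_{it}$ is a time invariant function of the period $t-1$ actions within distance $R$ of $i$.

In the *best response model* there are two actions $A$ and $B$, and $\eta\le1-\varepsilon$. Action $A$ is played with probability exactly $1-\varepsilon$ if $q_{it}\ge q^*$ and exactly $\eta$ otherwise. Risk dominance of $A$ means $q^*<1/2$. Ellison's model is the case $\eta=\varepsilon$.

Condition (1) is much more general. Take any finite symmetric game in which $A$ is the unique best response to every mixture giving it weight at least $1/2$. By compactness the same is true for some weight $q^*<1/2$. Best responses with state dependent mistakes, and simultaneous logit responses, then fit (1).

For $\alpha\in(0,1)$, let $W(N,\alpha)$ be the expected time until at least $(1-\alpha)N$ players simultaneously play $A$, maximized over initial states.

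### 2.2. *Symmetric and Balanced Matching Rules*

Call $u\in\mathbb R^d$ *generic* if $u\cdot y\ne0$ for every nonzero rational vector $y$. Given $v\in\mathbb Q^d$ and an integer $R\ge1$, define the *half-neighborhoods*

$$X_u=\{x\in\mathbb Z^d:\ |x|\le R,\ u\cdot(x-v)>0\}.$$

The rule $\pi$ is *balanced*, with center $v$ and radius $R$, if

$$\pi(X_u)\ge q^*\quad\text{for every generic }u.\tag{2}$$

This forces $|v|\le R$, and it remains true if $R$ is increased.

If the weights are probabilities of pairwise meetings, then $\pi$ is *symmetric*: $\pi(x)=\pi(-x)$. When $q^*<1/2$, every symmetric rule is balanced, whatever its tails. Take $v=0$, and take $R$ so large that $\pi\{|x|\le R\}\ge2q^*$. Asymmetric rules describe players who observe others without being observed in return.

## 3. MODEL DYNAMICS

An informal example shows what must be proved. Consider four neighbor matching in the plane with $q^*=1/3$, so that a player needs two neighbors playing $A$. Without noise, a rectangle of $A$ players with sides of length at least two neither shrinks nor grows. It gains a row if two adjacent players along one side switch to $A$ by mistake, because that segment then spreads along the side.

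If $\eta$ is far smaller than $\varepsilon$, a small rectangle will be destroyed before this happens. A large one repairs local damage, and can survive long enough. In three dimensions a new layer is itself a two-dimensional patch, which must survive while it waits for its own rows.

The proof therefore builds a large region in batches, each of which is tiny compared with the damage that the part already built can repair. The idea of gradual growth goes back to Ellison's (2000) step-by-step evolution, and to the induction on faces in Schonmann (1992).

I make it precise with an auxiliary process. Let $U_{it}$, $t\ge1$, be independent uniform draws on $[0,1]$. Call a draw *low* if it is at most $\sigma$. Suppose that for each pair $(i,t)$ we are given an event, called a *slip*, with two properties:

- It is determined by the draws $U_{jt}$ with $|j-i|\le R$.
- It has probability at most $p$, conditional on which draws are low.

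Every pair $(i,0)$ is *bad*. For $t\ge1$, the pair $(i,t)$ is *good* in either of the following cases, and bad otherwise:

- All draws $U_{jt}$ with $|j-i|\le R$ are low.
- There is no slip at $(i,t)$, and for some generic $u$ all pairs $(i+x,t-1)$ with $x\in X_u$ are good.

A *bad chain* from $(i,t)$ is a sequence of bad pairs $(i_s,s)$, $s=t,\dots,0$, with $i_t=i$ and $|i_{s-1}-i_s|\le R$.

PROPOSITION 1: *Let $|v|\le R$, and let $b$ be the least positive integer with $bv\in\mathbb Z^d$. Put $G=(2bR)^{c_d}$, where $c_d$ is a sufficiently large constant depending only on $d$. For each $\theta\ge1$ there are $\kappa$ and $\underline n$, depending only on $d,R,v,\theta$, with the following property. If $0<p\le G^{-2}$ and $\sigma\ge p^\theta$, there is an integer $T\in[p^{-1},p^{-\kappa}]$ such that for all $n\ge\underline n$, all $i$, and all $t\ge T$,*

$$\text{Prob}\big((i,t)\text{ is bad}\big)\le Gp,\qquad \text{Prob}\big(\text{there is a bad chain from }(i,t)\big)\le T^{-d-1}.$$

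The proof is in the Appendix. The essential point is that the bound required of $p$ does not involve $\sigma$, and is polynomial in $R$. I take $c_d$ large enough that $G\ge e(3R)^d$.

## 4. WAITING TIMES AND RATES OF CONVERGENCE

In the first theorem, $\theta$ measures how strongly mistakes may be biased against $A$. Since $\bar\varepsilon$ does not depend on $\theta$, every $\eta>0$ is covered.

THEOREM 1: *Let $\pi$ be balanced with center $v$ and radius $R$. There are $\bar\varepsilon>0$ and $C$, depending only on $d,R,v$, and for each $\theta\ge1$ there are $\kappa$ and $\underline n$, depending only on $d,R,v,\theta$, such that the following hold whenever behavior satisfies (1) with $\varepsilon\le\bar\varepsilon$ and $\eta\ge\varepsilon^\theta$.*

(a) *For $n\ge\underline n$, $t\ge\varepsilon^{-\kappa}$, every $i$, and every initial state, $\text{Prob}(a_{it}\ne A)\le C\varepsilon$.*

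(b) *For every finite $N$ and every $\alpha\ge2C\varepsilon$, $W(N,\alpha)\le\varepsilon^{-\kappa}$.*

(c) *If behavior is $R$-local, then for every $n\le\infty$ there is a unique steady state distribution $\mu$. From any initial state, the distribution of the period $t$ actions of any finite set $I$ of players differs in total variation from their distribution under $\mu$ by at most*
$$\#I\cdot\exp(1-\varepsilon^\kappa t).$$

PROOF: Generate play from the draws by dividing $[0,1]$ into intervals whose lengths are the conditional choice probabilities, in a fixed order with $A$ first. Put $\sigma=\varepsilon^\theta$, and let a slip at $(i,t)$ be the event $U_{it}>1-\varepsilon$. For $\varepsilon\le\bar\varepsilon=G^{-2}/2$, its conditional probability is at most $p=2\varepsilon$, and $\sigma\ge p^{2\theta}$. Proposition 1 therefore applies.

By (1), (2), and induction on $t$, a good pair plays $A$ whatever the initial state. This proves (a), for all $t\ge T$, with $C=2G$.

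Let $n\ge\underline n$ and $\alpha\ge2C\varepsilon$. By Markov's inequality, at least $(1-\alpha)N$ players play $A$ in period $T$ with probability at least $1/2$. The continuation after any history again satisfies (1), so $W(N,\alpha)\le2T$.

For (c), run the process from all initial states with the same draws. Call $(i,t)$ *undecided* if $a_{it}$ is not the same in all these runs, and let $\phi(t)$ be the supremum over $i$ of the probability of this event. An undecided pair is bad. If $t\ge1$, it also has an undecided predecessor $(j,t-1)$ with $|j-i|\le R$. It therefore starts a bad chain, and $\phi(T)\le T^{-d-1}$.

If $(i,t+T)$ is undecided, two independent events occur. First, some $(j,t)$ with $|j-i|\le RT$ is undecided. Second, the draws after period $t$ leave $a_{i,t+T}$ a nonconstant function of the period $t$ state. Since $T\ge e(3R)^d$,

$$\phi(t+T)\le(3RT)^d\,\phi(T)\,\phi(t)\le\phi(t)/e.\tag{3}$$

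Hence $\phi(t)\le e^{1-t/T}$. A steady state exists because the state space is compact and the transition kernel is continuous. Starting one run from it gives the bound in (c), and hence uniqueness.

If $n<\underline n$, then in each period all draws are low with probability at least $\varepsilon^{\theta\underline n^d}$. When this happens, everyone plays $A$ in every run. Parts (b) and (c) follow for all $n$ after enlarging $\kappa$. *Q.E.D.*

REMARKS: 1. By (c), every eigenvalue of the transition matrix other than $1$ has modulus at most $\exp(-\varepsilon^\kappa)$, for every finite $N$. The mixing time is $O(\varepsilon^{-\kappa}\log N)$. Ellison's Theorem 2 concerns two neighbors and a fixed $N$. The case $n=\infty$ confirms, for these models, his conjecture that bounded convergence times are accompanied by ergodicity of the infinite population. Inequality (3) is a standard device; compare Holley (1985).

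2. Some power of $1/\varepsilon$ is unavoidable in (b). Take the best response model with $\eta=\varepsilon$ and $\pi$ supported in $\{|x|\le R\}$, and start everyone at $B$. A given player has played $A$ by period $t$ with probability at most $t(2Rt+1)^d\varepsilon$. So for fixed $\alpha$, $W$ is at least a constant times $\varepsilon^{-1/(d+1)}$.

A player with many neighbors averages over their mistakes. If half of them aim to play $A$ and half aim to play $B$, she sees a fraction close to $(1-\varepsilon+\eta)/2$ playing $A$. The next theorem shows that, for dispersed weights, this number only needs to exceed $q^*$.

THEOREM 2: *There is a constant $C_d$, depending only on $d$, with the following property. Consider the best response model with a symmetric rule $\pi$ supported in $\{|x|\le R\}$. Put*
$$\delta=\max_x\pi(x),\qquad \gamma=\frac{1-\varepsilon+\eta}{2}-q^*,\qquad \varepsilon'=\varepsilon+e^{-\gamma^2/(8\delta)}.$$
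*Suppose that $\gamma>0$ and $C_d\,\delta\log(2R)\le\gamma^2$. Then there are $T'$ and $\underline n$, independent of $N$, such that:*

(a) *For $n\ge\underline n$, $t\ge T'$, every $i$, and every initial state, $\text{Prob}(a_{it}\ne A)\le\varepsilon'$.*

(b) *For every $\alpha>\varepsilon'$, $\sup_NW(N,\alpha)<\infty$.*

(c) *The conclusion of Theorem 1(c) holds with the bound $\#I\cdot\exp(1-t/T')$.*

PROOF: I use the bounded differences inequality (McDiarmid (1989)). If a function of independent variables changes by at most $c_j$ when the $j$th variable changes, then it exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/\sum c_j^2)$. The same bound holds for falling below the mean.

Take $v=0$, $\sigma=\min(\eta,\gamma/2)$, and $n>2R$. Declare a slip at $(i,t)$ if, for some generic $u$,

$$\sum_{x\in X_u}\pi(x)1\{U_{i+x,t}\le1-\varepsilon\}+\sum_{x\notin X_u}\pi(x)1\{U_{i+x,t}\le\eta\}<q^*.\tag{4}$$

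Condition on which draws are low. The draws remain independent, and for $a\ge\sigma$ each is at most $a$ with probability at least $a-\sigma$. Since $\pi(X_u)=1/2$, the left side of (4) has mean at least $q^*+\gamma/2$. Since $\sum\pi(x)^2\le\delta$, inequality (4) holds for a given $u$ with probability at most $e^{-\gamma^2/(2\delta)}$.

There are at most $(2R+1)^{d^2}$ distinct sets $X_u$, because $m$ hyperplanes cut $\mathbb R^d$ into at most $(m+1)^d$ regions. Put $p=e^{-\gamma^2/(4\delta)}$, so that $p\le(2R)^{-C_d/4}$. For large $C_d$, a slip has conditional probability at most $p$, and $p\le G^{-2}$. Choose $\theta\ge1$ with $\sigma\ge p^\theta$, and apply Proposition 1.

If $(i,t)$ is good, then $q_{i,t+1}\ge q^*$. This is clear when all nearby draws are low. Otherwise, by induction, $q_{i+x,t}\ge q^*$ for all $x$ in some $X_u$. Then $q_{i,t+1}$ is at least the left side of (4), which is at least $q^*$ because there is no slip.

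Part (a) follows with $T'=T+1$, since $Gp\le\sqrt p$. Markov's inequality then gives $W\le T'/(1-\varepsilon'/\alpha)$ for $n\ge\underline n$.

If $(i,t)$ is good, then $a_{i,t+1}$ is determined by $U_{i,t+1}$ alone. An undecided pair $(i,T+1)$ therefore yields a bad chain from $(i,T)$, so $\phi(T')\le T^{-d-1}$. As in (3), $\phi(t+T')\le(3RT)^d\phi(T')\phi(t)\le\phi(t)/e$, which gives (c). The finitely many $n<\underline n$ are handled as before, enlarging $T'$. *Q.E.D.*

REMARKS: 1. In Ellison's $2k$ neighbor model, $\delta=1/(2k)$ and $\gamma=1/2-q^*$. The hypothesis holds for all $k$ beyond a bound that depends only on $q^*$, and it does not involve $\varepsilon$.

2. The sign of $\gamma$ is the dividing line. Suppose $\gamma<0$ and $C_d\delta\log(2R)<\gamma^2$. Exchanging the names of the actions gives a best response model with $\varepsilon$ and $\eta$ interchanged, and with any threshold slightly above $1-q^*$. The theorem then applies to $B$.

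## 5. ROBUSTNESS

### 5.1. *Unbalanced Matching Rules*

Let $\pi$ have finite support $X$. Call $Y\subset X$ *blocking* if $\pi(Y)>1-q^*$. Let $\mathcal C$ be the intersection of the convex hulls of all blocking sets.

THEOREM 3: *Consider the best response model with a finitely supported rule that is not balanced for any center and radius. For every $\varepsilon\in(0,1/2)$ and $\alpha\in(0,1)$ there is $\bar\eta>0$ such that, whenever $\eta\le\bar\eta$,*
$$W(N,\alpha)/N^a\to\infty\quad\text{as }N\to\infty,\text{ for every }a.$$
*If $\mathcal C=\emptyset$, then $\bar\eta$ can be chosen independently of $\varepsilon$.*

PROOF: Suppose $\mathcal C$ contains a rational point $v\notin X$. For generic $u$, the set $\{x\in X:u\cdot(x-v)<0\}$ is not blocking, because its convex hull omits $v$. Its complement $\{x\in X:u\cdot(x-v)>0\}$ therefore has weight at least $q^*$, so $\pi$ is balanced.

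Hence all rational points of the rational polytope $\mathcal C$ lie in the finite set $X$. It follows that either $\mathcal C=\emptyset$, or $\mathcal C=\{v\}$ with $v\in X$. The Appendix treats these two cases. *Q.E.D.*

COROLLARY: *Fix $\alpha\in(0,1)$ and a finitely supported rule $\pi$ in the best response model. There is an $\bar\varepsilon>0$ such that $\sup_NW(N,\alpha)<\infty$ for all $0<\eta\le\varepsilon\le\bar\varepsilon$ if and only if $\pi$ is balanced.*

The case $\mathcal C=\emptyset$ is essentially Toom's (1980) stability theorem, and I claim no novelty for it. For example, put weight $1/3$ on each of $(1,0)$, $(0,1)$, and $(-1,-1)$. This rule is balanced for $q^*\le1/3$. For $1/3<q^*<1/2$ it has $\mathcal C=\emptyset$, so convergence is slow even when the rare mistakes are unbiased.

### 5.2. *Heterogeneity*

The proof of Theorem 1 uses the matching rule only to ensure that $q_{it}\ge q^*$ when a whole half-neighborhood has played $A$. The theorem therefore holds, with the same constants, when weights and thresholds vary across players and with $N$. It is enough that each player satisfies (2) with a common $v$ and $R$.

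## 6. CONCLUSION

On a lattice, fast selection of the risk dominant action requires neither contagion, nor reversibility, nor unbiased mistakes. With rare mistakes it follows from balance. For best responses of finite range, balance is exactly the condition under which fast selection survives every bias.

The constants are far from sharp, and I have not found the best exponent $\kappa$. The theorems also leave open the case of small neighborhoods with large noise, and the case of unbiased mistakes under an unbalanced rule with $\mathcal C\neq\emptyset$.

## APPENDIX

### A.1. *Paths that Avoid Faults*

This subsection is a local, quantitative form of Toom's stability argument. Linear functions with sum zero are his device; see also Swart, Szabó, and Toninelli (2022). Proofs by renormalization go back to Bramson and Gray (1991), and the hierarchy of faults resembles that of Bravyi and Haah (2013).

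Fix integers $\rho,K\ge1$. For a *point* $z=(y,t)\in\mathbb Z^d\times\mathbb Z$, put $\|z\|=\max(|y|/\rho,|t|)$. Distances between points refer to this norm. A *step* leads from $(y,t)$ to some $(y',t-1)$ with $|y'-y|\le\rho$. A *path* is a sequence of points joined by steps.

Let $\mathcal B$ and $E$ be sets of points. The elements of $E$ are called *faults*. Say that $\mathcal B$ is *steerable* on a set $V$ if there is a finite nonempty family of linear functions $f_j$ such that:

- $\sum_jf_j=0$, and $|f_j(z)|\le K\|z\|$ for all $z$ and $j$.
- For every $z\in(\mathcal B\cap V)\setminus E$ and every $j$, some step from $z$ ends in $\mathcal B$ and raises $f_j$ by at least $1$.

Define scales by $\ell_0=1$ and $\ell_{k+1}=600K^22^k\ell_k$, so that $\log\ell_k=O(k^2)$. Put $E_0=E$ and

$$E_{k+1}=\{z\in E_k:\ 15\ell_k<\|z'-z\|\le6\ell_{k+1}\text{ for some }z'\in E_k\}.$$

A point is *$k$-deep* if it starts a path of $\ell_k$ points in $\mathcal B$.

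LEMMA 1: *Let $z$ be $k$-deep. Suppose that the ball of radius $3\ell_k$ about $z$ contains no point of $E_k$, and that $\mathcal B$ is steerable on this ball with functions $f_j$. Then for each $j$ there is a path in $\mathcal B$ of $\ell_k$ steps from $z$ to a $k$-deep point, which raises $f_j$ by at least $(\tfrac12+2^{-k-1})\ell_k$.*

PROOF: For $k=0$ this is the definition of steerability. Assume the lemma for $k$, and call the path it provides a *$j$-stride*. Let $z$ satisfy the hypotheses for $k+1$, and put $\ell=\ell_k$ and $M=\ell_{k+1}/\ell$.

We construct $k$-deep points $z_0=z,z_1,\dots,z_{2M}$, each joined to the next by $\ell$ steps in $\mathcal B$. At most $74K$ of these links will fail to be $j$-strides. The ball of radius $3\ell$ about any such $z_s$ lies in the ball $V$ of radius $3M\ell$ about $z$.

If $V$ misses $E_k$, use $j$-strides throughout. Otherwise pick $z^*\in V\cap E_k$. Since $z^*\notin E_{k+1}$, all of $V\cap E_k$ lies within $15\ell$ of $z^*$. Strides are therefore available from $z_s$ unless $\|z_s-z^*\|\le18\ell$. The time coordinate shows that this can happen only for $s$ in a fixed integer interval $[s_1,s_1+36]$. There are three cases.

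*Case 1: $s_1\ge2M$.* Use $j$-strides throughout.

*Case 2: $s_1\le37K$.* Take $z_1,\dots,z_{74K}$ along the path that makes $z$ $(k+1)$-deep. These points are $k$-deep because $74K<M$. Then continue with $j$-strides.

*Case 3: $37K<s_1<2M$.* Use $j$-strides up to index $s_1-37K$, reaching a point $w$. For each $j'$, try to continue from $w$ by $j'$-strides up to index $\min(s_1+37,2M)$. An attempt can be stopped only within $18\ell$ of $z^*$, after at least $37K$ strides. In that event
$$f_{j'}(z^*-w)\ge37K\ell/2-18K\ell>0.$$
The functions sum to zero, so some attempt is not stopped. Follow it, and finish with $j$-strides.

Each exceptional link lowers $f_j$ by at most $K\ell$. Hence
$$f_j(z_M-z)\ge(\tfrac12+2^{-k-1})M\ell-74K(K+1)\ell\ge(\tfrac12+2^{-k-2})M\ell.$$
The continuation to $z_{2M}$ shows that $z_M$ is $(k+1)$-deep. *Q.E.D.*

Suppose $\mathcal B$ is steerable on every ball of radius $3\ell_k$, possibly with different functions on different balls. Repeated use of Lemma 1 gives the first statement below, and the second is a special case.

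**(A1)** If $z$ is $k$-deep and no point of $E_k$ lies within $s+3\ell_k$ of $z$, then $z$ starts a path of $s$ steps in $\mathcal B$.

**(A2)** If $z$ is $k$-deep but not $(k+1)$-deep, then $E_k$ comes within $2\ell_{k+1}$ of $z$.

LEMMA 2: *Let $E$ be random. Suppose that each point is a fault with probability at most $p_0$, and that the restrictions of $E$ to any two sets at distance greater than $1$ are independent. Put $\Gamma=(10^8\rho K^4)^{3(d+1)}$. Then each of the events*
$$\{z\in E_k\},\qquad\{E_k\text{ comes within }6\ell_{k+1}\text{ of }z\}$$
*has probability at most $(\Gamma p_0)^{2^k}$. They depend only on the faults within $7\ell_k$ and $7\ell_{k+1}$ of $z$, respectively.*

PROOF: The last claim follows by induction from $6\ell_{k+1}+7\ell_k\le7\ell_{k+1}$. Thus $\{z\in E_k\}$ and $\{z'\in E_k\}$ are independent when $\|z-z'\|>15\ell_k$.

A ball of radius $6\ell_{k+1}$ has at most $V_k=(13\rho\ell_{k+1})^{d+1}$ points. Writing $p_k=\sup_z\text{Prob}(z\in E_k)$ for $k\ge1$, we obtain $p_{k+1}\le V_kp_k^2$. Therefore $p_k\le(gp_0)^{2^k}$, where
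$$g=\prod_{i\ge0}V_i^{2^{-i-1}}=\big(52\rho(600K^2)^2\big)^{d+1}.$$
Since $V_k\le g^{2^{k+1}}$ and $g^3\le\Gamma$, we have $V_kp_k\le(\Gamma p_0)^{2^k}$. *Q.E.D.*

### A.2. *Building a Region in Batches*

Let $S=\{y\in\mathbb Z^d:0<|y|\le2bR\}$ and $S_u=\{y\in S:u\cdot y>0\}$. A set $P\subset\mathbb R^d$ is *$r$-solid* if every $D\subset P$ of diameter at most $r$ satisfies $D+S_u\subset P$ for some generic $u$. If $P$ is $r$-solid, so is $P\cap\mathbb Z^d$.

For a subspace $H$ spanned by a possibly empty subset of $S$, let
$$Z_H=\sum_{y\in S\cap H}[0,1]\,y,\qquad Z=Z_{\mathbb R^d}.$$
Since $S=-S$, the origin lies in the relative interior of $Z_H$. Also $Z\supset[-1,1]^d$. A *cell* of size $\lambda$ and direction $H$ is a translate of $\lambda Z_H$. We need three facts about a cell $Q$ with direction $H$.

**(Z1)** Let $Q=w+\lambda Z_H$, and let $F$ be the face on which $f\cdot x$ is smallest. Then
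$$F=w+\lambda\sum_{y\in S\cap H,\ f\cdot y<0}y+\lambda Z_{H'},$$
where $H'$ is spanned by the $y\in S\cap H$ with $f\cdot y=0$. Thus $F$ is a cell of size $\lambda$. Moreover $F+\lambda y\subset Q$ for every $y\in S\cap H$ with $f\cdot y>0$.

**(Z2)** If $Q$ has size at least $\lambda$ and $x\in Q$, then $x+\frac{\lambda}{d+1}(S_u\cap H)\subset Q$ for some generic $u$.

Indeed, by Carathéodory's theorem, $x$ is a convex combination of vertices in which some vertex has weight at least $1/(d+1)$. That vertex is the unique minimizer of some generic $u$. Apply (Z1) to it and use convexity.

**(Z3)** There is $c\in(0,1)$, depending only on $S$, with the following property. Suppose that $\lambda\ge2(d+1)$, $y\in S\cap H$, and $x+\frac{\lambda}{d+1}y\in Q$. If $x'\in Q$ and $|x'-x|\le c\lambda$, then $x'+y\in Q$, and every face of $Q$ containing $x'+y$ contains $x'$.

To see this, describe $Q$ within its affine hull by its facet inequalities. Their outward normals $g$, scaled to have $\ell^1$ norm one, come from a finite list that depends only on $S$. Let $\beta\in(0,1]$ be a lower bound for all positive values of $g\cdot y$ with $y\in S$, and put $c=\beta/(3(d+1))$. If $g\cdot y\le0$, the slack of the inequality at $x'+y$ is at least its slack at $x'$. If $g\cdot y>0$, the slack at $x'+y$ is at least $(\frac{\lambda}{d+1}-1)\beta-c\lambda>0$. This proves (Z3).

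A *floor* of $Q$ is a set $O$ obtained by deleting some proper faces from $Q$, possibly none. Every face disjoint from $O$ counts as deleted.

Terraces are defined by induction on the dimension. A *$\lambda$-terrace* in a cell $Q$ of size at least $\lambda$ is a set $O\cup P'$, where $O$ is a floor of $Q$ and one of the following holds:

- $P'$ is empty.
- $P'$ is a $\lambda$-terrace in a cell $Q'$, where $Q'$ lies in the relative interior of a maximal deleted face $F$ and $\dim Q'=\dim F$.

A rectangle with an unfinished top row is the picture to keep in mind.

LEMMA 3: *If $\lambda\ge2(d+1)$, every $\lambda$-terrace in a $d$-dimensional cell is $c\lambda$-solid.*

PROOF: Let $P=O\cup P'$ be a $\lambda$-terrace in a cell $Q$ with any direction $H$. Let $D\subset P$ be nonempty, of diameter at most $c\lambda$. We show by induction on $\dim Q$ that there are $x\in D$ and a generic $u$ such that
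$$x+\tfrac{\lambda}{d+1}y\in Q\quad\text{and}\quad D+y\subset P\qquad\text{for all }y\in S_u\cap H.$$
By (Z3), the first inclusion implies $(D\cap O)+y\subset O$. So if $D\subset O$, fact (Z2) completes the argument.

Otherwise, apply the inductive hypothesis to $D\cap P'$ in $Q'$, obtaining $x$ and $u'$. Choose $f$ whose set of minimizers on $Q$ is $F$. Put $u=u'+Mf$, with $M$ large and outside a countable set, so that $u$ is generic. Let $H'$ be the common direction of $F$ and $Q'$. Every $y\in S_u\cap H$ then either lies in $S_{u'}\cap H'$ or has $f\cdot y>0$.

In the first case, the inductive hypothesis gives the first inclusion, and also $(D\cap P')+y\subset P'$.

In the second case, (Z1) gives the first inclusion. Let $x'\in D\cap P'$. By (Z3), $x'+y\in Q$, and a deleted face containing $x'+y$ would contain $x'$. That face would then contain $F$, and so equal $F$ by maximality. This is impossible because $f\cdot y>0$. Hence $x'+y\in O$. *Q.E.D.*

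LEMMA 4: *Let $2(d+1)\le L_0<L_1<\dots<L_{d+1}$, and let $\Lambda$ be the set of lattice points in the interior of $L_{d+1}Z$. Then $\Lambda$ is $cL_{d+1}$-solid. Moreover there are sets*
$$\emptyset=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_M=\Lambda$$
*and labels $j(m)\in\{0,\dots,d\}$ such that, for each $m\ge1$, the batch $P_m\setminus P_{m-1}$ lies in a cell of size $L_{j(m)}$ and $P_{m-1}$ is $cL_{j(m)+1}$-solid.*

PROOF: We prove the following claim by induction on $r$. Let $F$ be a cell of dimension $r$ and size greater than $L_r$. The lattice points of its relative interior can be filled in finitely many labeled batches, so that for a batch with label $j$:

- $j\le r$, and the batch lies in a cell of size $L_j$.
- Either nothing has been filled before the batch, or $j<r$ and the filled set consists of the lattice points of an $L_{j+1}$-terrace in an $r$-dimensional cell inside the relative interior of $F$.

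Write $F=w+\bar\lambda Z_H$ and $F_\lambda=w+\lambda Z_H$. The first batch has label $r$ and consists of the lattice points in the relative interior of $F_{L_r}$. If $r=0$, we are done.

Otherwise, each remaining lattice point lies on the relative boundary of $F_\lambda$ for exactly one $\lambda\in[L_r,\bar\lambda)$. Take these finitely many values in increasing order. For each of them, take the proper faces $F'$ of $F_\lambda$ in order of decreasing dimension, and fill the relative interior of $F'$ by the inductive hypothesis. This is allowed because $F'$ has size $\lambda\ge L_r>L_{\dim F'}$.

When work on $F'$ begins, the filled set consists of the lattice points of a floor of $F_\lambda$ in which $F'$ is a maximal deleted face. Every batch in $F'$ has a label $j<r$, so $\lambda\ge L_{j+1}$. The set filled before that batch therefore consists of the lattice points of an $L_{j+1}$-terrace in $F_\lambda$. This proves the claim.

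Apply the claim to $L_{d+1}Z$, discard empty batches, and use Lemma 3. That lemma also covers $\Lambda$, since the interior of a cell is a floor. *Q.E.D.*

### A.3. *Proof of Proposition 1*

*Step 1: Blocks.* Extend the process periodically to $\mathbb Z^d$. Give the pair $(i,t)$ the *position* $b(i+tv)\in\mathbb Z^d$. Passing from $(i,t)$ to $(i+x,t-1)$ changes the position by $b(x-v)$. This vector has norm at most $2bR$ when $|x|\le R$, and it lies in $S_u$ when $x\in X_u$.

The *block* of a point $(y,t)$ consists of the pairs $(i,t)$ with position in $y+(d+1)Z$. A point with $t\ge1$ is:

- *secure* if all pairs in its block are good;
- a *fault* if some pair in its block has a slip;
- a *seed* if all period $t$ draws within distance $R$ of the players in its block are low.

Seeds are secure. All points with $t\le0$ are insecure.

**(A3)** If $(y,t)$ is insecure and not a fault, then $(y,t-1)$ is insecure. Also, for every generic $u$, some point $(y+y',t-1)$ with $y'\in S_u$ is insecure.

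This is trivial for $t\le1$. For $t\ge2$, take a bad pair in the block, with position $y+w$. It has no slip. So for each generic $u$ there is a bad pair in period $t-1$ with position $y+w+y'$, for some $y'\in S_u$. That pair lies in the block of $(y+y',t-1)$. For the $u$ which (Z2) assigns to $w\in(d+1)Z$, it also lies in the block of $(y,t-1)$. This proves (A3).

*Step 2: Steering.* Put $\rho=8(d+1)bR\,\#S$. Whether $(y,t)$ is a fault or a seed depends only on period $t$ draws at positions within $\rho/2$ of $y$.

For generic $u$, the polyhedron $\{g:g\cdot y\ge1\text{ for all }y\in S_u\}$ is nonempty. It has a vertex $g$, because $S_u$ spans $\mathbb R^d$. By Cramer's rule, $|g|\le d!(2bR)^d$. Put
$$f_1(y,t)=2g\cdot y+t,\qquad f_2=-f_1,\qquad K=3d\,d!\,(2bR)^d\rho.$$
A step with displacement in $S_u$ raises $f_1$ by at least $1$. A step with displacement zero raises $f_2$ by $1$.

For $P\subset\mathbb Z^d$, let $\mathcal B(P)$ be the set of insecure points $(y,t)$ with $y\in P$. By (A3), if $P$ is $6\rho\ell_k$-solid, then $\mathcal B(P)$ is steerable on every ball of radius $3\ell_k$. Only faults with $y\in P$ matter for this.

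*Step 3: Scales.* Let $k_0$ be a large integer, to be fixed below. Put
$$k_{j+1}=k_j^3,\qquad L_j=6\rho\ell_{k_j}/c,\qquad h=\ell_{k_0},\qquad \bar h=\ell_{k_{d+1}},\qquad \nu=2^{k_{d+1}}.$$
Take $\Lambda$ and the sets $P_m$ from Lemma 4, translated so that $\Lambda$ is centered at the position of the pair $(i,t)$ in the proposition. Let $E$ be the set of faults with $y\in\Lambda$. Choose $\underline n$ so large that, in each period, the draws on which faults and seeds over $\Lambda$ depend belong to distinct players of the torus.

Conditional on which draws are low, Lemma 2 applies with $p_0=(2\rho)^dp$. For fixed $d$, the numbers $\rho$ and $K$ are bounded by fixed powers of $2bR$. So we can choose $c_d$ to make $\Gamma p_0\le Gp/4$. Both events of Lemma 2 then have conditional probability at most
$$(Gp/4)^{2^k}\le p^{2^{k-1}}.\tag{A4}$$

A batch with label $j$ has $O(\ell_{k_j}^d)$ points. The probability that all of them are seeds throughout $h$ given periods is therefore at least $1/\tau_j$, where
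$$\tau_j=p^{-\theta C_1\ell_{k_j}^{d+1}}$$
and $C_1$ depends only on $d,R,v$.

Put $\omega=\bar h\,\#\Lambda$ and $T_1=\lceil p^{-\nu/(8(d+3))}\rceil$. Recall that $\log\ell_k=O(k^2)$. As $k_0\to\infty$, the number $\log\omega$ is bounded by a polynomial in $k_0$, and $\ell_{k_j}^{d+1}=o(2^{k_{j+1}})$. Since $p\le1/2$, we can fix $k_0$, independently of $p$, so that $\nu\ge8(d+3)$ and, for all $j\le d$,
$$\omega^2p^{2^{k_0-1}}\le\tfrac1{300},\qquad \omega^2\tau_j\,p^{2^{k_{j+1}-1}}\le\tfrac1{300},\qquad 300\,\omega\tau_d\le T_1,\qquad 2^{-T_1}\le\tfrac12T_1^{-2d-2}.\tag{A5}$$

*Step 4: Barriers.* Consider a time interval $(s_0,s_0+T_1]$ with $s_0\ge0$. Put $t_0=s_0+20\bar h$. For $m=1,\dots,M$, let $t_m$ be the first of the times
$$t_{m-1}+\bar h+h,\quad t_{m-1}+\bar h+2h,\quad\dots$$
for which all points of $(P_m\setminus P_{m-1})\times(t_m-h,t_m]$ are seeds. Put $\Delta_m=t_m-t_{m-1}$. These times depend only on which draws are low, and $\mathbb E\Delta_m\le2\bar h\tau_{j(m)}$.

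Call the interval a *barrier* if the following three conditions hold.

(i) $t_M\le s_0+T_1/2$.

(ii) For each $m\ge1$, no point of $E_{k_0}$ has time coordinate within $4\bar h$ of $t_m$.

(iii) For each $m\ge1$, no point of $E_{k_{j(m)+1}}$ has time coordinate within $\Delta_m+4\bar h$ of $t_m$.

Given (i), conditions (ii) and (iii) involve only faults with times between $t_0-11\bar h>s_0$ and $2t_M-t_0+11\bar h\le s_0+T_1$. Being a barrier thus depends only on the draws in the interval.

Since $M\le\#\Lambda$, Markov's inequality shows that (i) fails with probability at most $44\omega\tau_d/T_1$. For the other conditions, condition on which draws are low and use (A4). Condition (ii) fails with probability at most $9\omega^2p^{2^{k_0-1}}$. Condition (iii) fails with probability at most
$$\sum_m\#\Lambda\,(2\mathbb E\Delta_m+9\bar h)\,p^{2^{k_{j(m)+1}-1}}\le13\,\omega^2\max_j\tau_j\,p^{2^{k_{j+1}-1}}.$$
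By (A5), the interval is a barrier with probability at least $1/2$.

No path in $\mathcal B(\Lambda)$ crosses a barrier. To prove this, we show by induction on $m$ that no path in $\mathcal B(P_m)$ has points at all times in $(t_m-h,t_m]$. This holds for $m=0$ because $P_0$ is empty.

Suppose such a path exists for some $m\ge1$, and let $z$ be its point at time $t_m$. The path avoids seeds, so during $(t_m-h,t_m]$ it lies in $\mathcal B(P_{m-1})$. Hence $z$ is $k_0$-deep for $\mathcal B(P_{m-1})$.

Put $k=k_{j(m)+1}$. By Lemma 4, $P_{m-1}$ is $6\rho\ell_k$-solid, so (A1) applies to $\mathcal B(P_{m-1})$ at both levels $k_0$ and $k$. By (ii), $z$ starts a path of $\bar h$ steps in $\mathcal B(P_{m-1})$, so $z$ is $k$-deep. By (iii), $z$ then starts such a path of $\Delta_m+h$ steps. That path covers $(t_{m-1}-h,t_{m-1}]$, contrary to the inductive hypothesis.

*Step 5: Conclusion.* Put $T=T_1^2$. Then $p^{-1}\le T\le p^{-\nu/(2(d+3))}$, which determines $\kappa$.

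Let $t\ge T$, and let $z$ be the point at the center of $\Lambda$ at time $t$. Divide $(t-T,t]$ into $T_1$ intervals of length $T_1$. These are barriers independently of one another.

Suppose $z$ is $k_{d+1}$-deep for $\mathcal B(\Lambda)$. By (A1), either $E_{k_{d+1}}$ comes within $T+3\bar h$ of $z$, or none of the intervals is a barrier. The probability of this is at most
$$\#\Lambda\,(2T+7\bar h)\,p^{\nu/2}+2^{-T_1}\le\tfrac12T^2\cdot T^{-d-3}+\tfrac12T^{-d-1}=T^{-d-1}.$$

The positions of a bad chain from $(i,t)$ form a path of insecure points. Its first $\bar h$ positions lie within $\rho\bar h<L_{d+1}$ of the center, and hence in $\Lambda$. A bad chain therefore makes $z$ $k_{d+1}$-deep. This proves the second bound of the proposition.

If $(i,t)$ is bad, then $z$ is $0$-deep. Either $z$ is $k_{d+1}$-deep, or (A2) applies for some $k<k_{d+1}$. By (A4), the total probability is at most
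$$T^{-d-1}+\sum_{k\ge0}(Gp/4)^{2^k}\le p+Gp/2\le Gp.$$
*Q.E.D.*

### A.4. *Completion of the Proof of Theorem 3*

Let $X\subset\{|x|\le R\}$ and $\eta\le1/2$. Start everyone at $B$, generate play from the draws as in Theorem 1, and extend it periodically. If $a_{it}=A$ and $U_{it}>\eta$, then $q_{it}\ge q^*$. Every blocking set therefore contains an $x$ with $a_{i+x,t-1}=A$.

Describe the convex hull of each blocking set by finitely many linear inequalities. In each of the two cases we construct a set $\mathcal B$ that is steerable everywhere, with $\Gamma p_0\le(1-\alpha)/4$.

*Case 1: $\mathcal C=\emptyset$.* By Farkas' lemma, there are inequalities $g_j\cdot x\ge c_j$, $j=1,\dots,J$, each valid on a blocking set $Y_j$, with $\sum g_j=0$ and $\sum c_j=J$.

Let $\mathcal B=\{(i,t):a_{it}=A\}$, and let the faults be the pairs with $U_{it}\le\eta$. The functions $f_j(y,t)=g_j\cdot y+(c_j-1)t$ sum to zero, and a step through $Y_j$ raises $f_j$ by at least $1$. Here $\rho=R$ and $p_0=\eta$, so it suffices to take $\eta\le(1-\alpha)/(4\Gamma)$. This bound does not involve $\varepsilon$. For use below, put $m=1$ and let the position of $(i,t)$ be $i$.

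*Case 2: $\mathcal C=\{v\}$ with $v\in X$.* Since $v$ is not a center, there is a generic $g_0$ for which $Y_0=\{x\in X:g_0\cdot(x-v)\ge0\}$ is blocking.

The inequalities that are tight at $v$ have $v$ as their only common solution, so their normals positively span $\mathbb R^d$. Hence there are $g_1,\dots,g_J$ and blocking sets $Y_1,\dots,Y_J$ such that $g_j\cdot(x-v)\ge0$ on $Y_j$ and $\sum_{j=0}^Jg_j=0$. Rescale all the $g_j$ by a common factor so that $g_0\cdot(x-v)\ge J+1$ on $Y_0\setminus\{v\}$.

Give $(i,t)$ the position $i+tv$, and observe play every $m$ periods. Let $\mathcal B$ contain $(y,s)$ if the player with position $y$ in period $sm$ plays $A$. For $s\ge1$, call $(y,s)$ a fault if, during the periods $(s-1)m<t\le sm$, either of the following occurs:

- Some draw at a position within $2Rm$ of $y$ is at most $\eta$.
- No draw at position $y$ exceeds $1-\varepsilon$.

From a point of $\mathcal B$ that is not a fault, we can trace $A$ players backward through $Y_j$ for $m$ periods, and $g_j\cdot y$ never falls. The trace cannot stay at $y$ throughout, because a player whose draw exceeds $1-\varepsilon$ plays $B$. So for $j=0$, the value $g_0\cdot y$ rises by at least $J+1$.

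Thus $\mathcal B$ is steerable with
$$f_0(y,s)=g_0\cdot y+Js,\qquad f_j(y,s)=g_j\cdot y-s\quad(j\ge1).$$
Here $\rho=4Rm$, $K=O(m)$, and
$$p_0=(1-\varepsilon)^m+m(4Rm+1)^d\eta.$$
Since $\Gamma$ grows only polynomially in $m$, we can choose first $m$ and then $\bar\eta$ so that $\Gamma p_0\le(1-\alpha)/4$.

*The lower bound.* For large $n$, let $k$ be the largest integer with $8\rho\ell_k\le n^{1/4}$. Then $k$ is at least a constant times $\sqrt{\log n}$. Balls of radius $7\ell_k$ do not wrap around the torus, so Lemma 2 applies within them.

Call $z$ *exposed* if, for some $k'<k$, the set $E_{k'}$ comes within $2\ell_{k'+1}$ of $z$. This has probability at most $2\Gamma p_0\le(1-\alpha)/2$. It depends only on draws at positions within $n^{1/4}$ of the position of $z$.

Group the draws by position modulo $n$. Changing one of these $N$ independent groups changes the number of exposed points at time $s$ by at most $3^dN^{1/4}$. By the bounded differences inequality, that number reaches $(1-\alpha)N$ with probability at most $e^{-c'\sqrt N}$, for some $c'>0$.

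By (A2), an unexposed point of $\mathcal B$ at time $s$ is $k$-deep. No path in $\mathcal B$ reaches time $0$, so (A1) then gives a point of $E_k$ with time in $[1,2s+3\ell_k]$. Hence the probability that at least $(1-\alpha)N$ players play $A$ in period $sm$ is at most
$$e^{-c'\sqrt N}+N(2s+3\ell_k)\,2^{-2^k}.$$
For $s=\lceil N^a\rceil$, this tends to zero faster than every power of $N$.

The best response model is monotone, and it starts from its lowest state. Its distribution therefore increases stochastically over time, so the same bound holds in every period up to $sm$. Summing over those periods gives $W(N,\alpha)\ge N^a/2$ for large $N$. Since $a$ is arbitrary, the theorem follows. *Q.E.D.*
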